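# How Simply Can the Harmonic Horizon of Sliding Window Attention Be Proved?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliding window attention (SWA) reaches distant tokens only through relays, and each relay loses information. Under two modelling assumptions, Anonymous (2026) shows that the cramming horizon of an $\ell$-layer model with window size $W$ is at most $WH_\ell$, where $H_\ell=\sum_{k=1}^{\ell}1/k$, with equality for Gaussian noise. That proof combines the Blachman–Stam inequality with a transformer that copies tokens by residue routing and position gates. We give a shorter, self-contained proof in which nothing is copied. A moving average in dimension three, driven by a telescoping prompt, replaces the copying transformer. One classical conditional expectation then gives both the bound and its equality case.

## 1 Introduction

An SWA layer lets each token read its $W$ predecessors (Beltagy et al., 2020). A stack of $\ell$ layers can therefore reach $W\ell$ positions back, although trained models use far fewer. The main theorem of Anonymous (2026, Theorems 11 and 26), which we call the source paper, accounts for this gap by the formula $WH_\ell$.

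Proving the formula involves two tasks. One must show that information decays like $1/k$ over $k$ relays, which gives the factor $H_\ell$. One must also compute the horizon of a single layer, which gives the factor $W$. The source paper handles the first task by citation. For the second, it builds a network that isolates one position of its window (its Theorem 10, with Appendices G and E.3).

Our observation is that no position needs to be isolated. In the cramming task we choose the prompt, so we can make the unwanted terms cancel. This removes almost all of the construction.

| One-layer model | Source paper | This paper |
|---|---|---|
| Hidden dimension | $4(W+1)d+1$, for tokens in $\mathbb R^d$ | $3$ |
| Positional information | absolute position, routing modulo $W+1$ | none |
| Value map | writes to a scratch space | identity |
| MLP | ReLU gates for each position | zero |
| Weights depend on | $W$ and the maximal sequence length | neither |

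The paper is organized as follows.

- Section 2 defines the architecture and the cramming task.
- Section 3 computes the one-layer horizon by telescoping.
- Section 4 states the assumptions and proves the $WH_\ell$ formula.
- The appendices, which the proof does not use, treat other counting conventions and deeper models.

### 1.1 Related Work

**The reach of Sliding Window Attention.** The theorem, its assumptions and the plan of calibrating at depth one all come from the source paper, whose proof is the only one we know. Its constructions also use zero queries and keys to obtain uniform attention. Under a different model, based on dilution and residual connections, Xiao (2025) argues for an effective range of order $W$.

**Cramming and prompt design.** Kuratov et al. (2025) introduced the cramming task, and Meyer et al. (2026) bound the number of sentences accessible in it. Steering a fixed attention layer through its prompt has been studied for other purposes by Bhargava et al. (2023) and Hsu & Lai (2026). We use the familiar fact that differencing inverts summation. Our contribution is to put this fact in place of the copying network.

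**Fisher information of sums.** The decay estimate is a case of the inequality of Stam (1959). Its short proofs use projection of scores (Blachman, 1965; Madiman & Barron, 2007) or data processing (Zamir, 1998). Lemma 7 below is Blachman's argument with equal weights, and we claim no novelty for it. In this form it needs no optimization of weights, no induction and no computation of Gaussian Fisher information.

### 1.2 Notations

Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean norm and $B^d(0,r)=[-r,r]^d$, with $r>0$ fixed. The vocabulary $\mathcal V$ is finite and $|\mathcal V|\ge3$ (see Appendix A for two tokens). A *test function* is a smooth, compactly supported map $\mathbb R^d\to\mathbb R$.

## 2 The Transformer Architecture

### 2.1 Sliding Window Attention

A layer with window size $W\geq 1$ maps $(\mathbf h_t)_t$ to $(\mathbf h_t^+)_t$ by

$$
\mathbf h_t^\sim=\mathbf h_t+\mathbf V\sum_{j=\max(1,t-W)}^{t}\alpha_{tj}\mathbf h_j,
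\qquad
\mathbf h_t^+=\mathbf h_t^\sim+\mathrm{MLP}(\mathbf h_t^\sim).
$$

Here $(\alpha_{tj})_j$ is the softmax of $\langle\mathbf Q\mathbf h_t,\mathbf K\mathbf h_j\rangle$ over the window. With several heads, the attention terms are added.

A model is a stack of such layers, together with an input embedding and a readout vector $\mathbf u_v$ for each $v\in\mathcal V$. From a final state $\mathbf h$, it emits the token with the largest logit $\langle\mathbf u_v,\mathbf h\rangle$. Ties are broken by a fixed rule.

### 2.2 The Cramming Task

The model receives a soft prompt $\mathbf y_1,\dots,\mathbf y_m\in B^d(0,r)$ of any length, followed by a fixed start token $x_0$. It emits $x_i$ at position $m+i$, and $x_i$ becomes the next input. This indexing matches Corollary 16 of the source paper, in which the prompt directly reaches the first $W\ell$ generated tokens. Appendix A covers generation without a start token.

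**Definition 1** (Cramming horizon)**.** A sentence $(x_1,\dots,x_c)$ is *accessible* if some prompt makes the model generate it. The *cramming horizon* $C$ is the largest $c$ for which at least half of $\mathcal V^c$ is accessible. We write $C_1^\star$ for the maximal cramming horizon of a one-layer model with window size $W$.

## 3 A Moving Average Attains the One-Layer Horizon

As the window slides off the prompt, uniform attention sees the successive suffix sums of the prompt. To prescribe those sums, we use their differences as the prompt.

**Lemma 2** (One-layer horizon)**.** $C_1^\star=W$.

*Proof.* For $i>W$, the window at position $m+i$ contains no prompt vector, so $x_i$ is a function of the earlier tokens. At most $|\mathcal V|^W$ sentences of any length $c>W$ are therefore accessible. This is less than half of $\mathcal V^c$, so $C_1^\star\le W$.

For the converse, take

$$
d=3,\qquad \mathbf Q=\mathbf K=\mathbf 0,\qquad \mathbf V=\mathbf I,\qquad \mathrm{MLP}=0.
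$$

Let the $\mathbf u_v$ be distinct vectors of norm $r/2$ in the plane $\mathbb R^2\times\{0\}$. Embed the tokens as distinct points of the third axis in $B^3(0,r)$, so that they contribute nothing to any logit. Given a target $(x_1,\dots,x_W)$, use the prompt

$$
\mathbf y_i=\mathbf u_{x_i}-\mathbf u_{x_{i+1}}\quad(1\le i<W),\qquad \mathbf y_W=\mathbf u_{x_W}.
$$

These vectors lie in $B^3(0,r)$. For $1\le i\le W$, the window at position $W+i$ consists of $\mathbf y_i,\dots,\mathbf y_W$ followed by $i$ tokens. The logit of $v$ at that position is thus

$$
\frac{\langle\mathbf u_v,\ \mathbf y_i+\dots+\mathbf y_W\rangle}{W+1}
=\frac{\langle\mathbf u_v,\mathbf u_{x_i}\rangle}{W+1}.
$$

The readout vectors are distinct and have equal norms, so the unique maximizer is $v=x_i$. Every sentence of length $W$ is accessible. □

## 4 Proving the $WH_\ell$ Formula

### 4.1 Assumptions and Statement

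We work under Assumptions 20 and 25 of the source paper, restated as Assumptions 3 and 4.

**Assumption 3** (Homogeneous additive noise)**.** *After $k$ relays, an intended value $\boldsymbol\theta_k\in\mathbb R^d$ is received as $\boldsymbol\theta_k+\mathbf S_k$, where $\mathbf S_k=\mathbf e_1+\dots+\mathbf e_k$. The $\mathbf e_j$ are i.i.d. and independent of $\boldsymbol\theta_k$. Their common density $f$ is continuously differentiable and has finite, nonzero Fisher information.*

The *score* of a random vector $\mathbf X$ with density $p$ is $\boldsymbol\rho_{\mathbf X}=\nabla p/p$. We take gradients in the weak sense, which agrees with the usual sense for continuously differentiable densities. By the definition of a weak gradient, the score is characterized by

$$
\mathbb E[\nabla\varphi(\mathbf X)]=-\mathbb E[\varphi(\mathbf X)\,\boldsymbol\rho_{\mathbf X}(\mathbf X)]
\qquad\text{for every test function }\varphi. \tag{1}
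$$

Since $\boldsymbol\theta_k$ is a location parameter, the trace of the Fisher information about it is

$$
J_k=\mathbb E\|\boldsymbol\rho_{\mathbf S_k}(\mathbf S_k)\|^2.
$$

A token at distance $s$ needs $\lceil s/W\rceil$ relays. The *effective information* is the total over the receptive field,

$$
J_{\mathrm{eff}}(\ell):=\sum_{s=1}^{W\ell}J_{\lceil s/W\rceil}=W\sum_{k=1}^{\ell}J_k. \tag{2}
$$

**Assumption 4** (Proportionality)**.** *The cramming horizon is proportional to the effective information. That is, a single constant $\kappa$ satisfies $C=\kappa J_{\mathrm{eff}}(\ell)$ for the $\ell$-layer model under study and $C_1^\star=\kappa J_{\mathrm{eff}}(1)$ at depth one.*

**Remark 5.** The source paper writes this assumption as $C\propto J_{\mathrm{eff}}$, and its proof applies the relation to the maximal one-layer horizon. We have made that use explicit. Both assumptions are idealizations (for instance, they ignore that $C$ is an integer), and the theorem is conditional on them here as it is there.

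**Theorem 6** (Harmonic cramming horizon; Anonymous, 2026)**.** *Let $W,\ell\ge1$. Under Assumptions 3 and 4, an $\ell$-layer model with window size $W$ has $C\le WH_\ell$. If the $\mathbf e_j$ are Gaussian, then*

$$
\boxed{C=WH_\ell.}
$$

### 4.2 Information Decay

**Lemma 7** (Stam, Blachman)**.** *Under Assumption 3, $J_k\le J_1/k$, with equality if the $\mathbf e_j$ are Gaussian.*

*Proof.* Let $\boldsymbol\rho=\nabla f/f$ be the score of $\mathbf e_1$, set to zero on $\{f=0\}$, where $\nabla f$ also vanishes. It has mean zero: apply (1) to $\varphi(\mathbf x/n)$ with $\varphi(\mathbf 0)=1$, and let $n\to\infty$ by dominated convergence. By independence, the average

$$
\mathbf R=\frac1k\sum_{j=1}^k\boldsymbol\rho(\mathbf e_j)
\qquad\text{satisfies}\qquad
\mathbb E\|\mathbf R\|^2=\frac{J_1}{k}.
$$

Applying (1) to $\mathbf e_j$ with the other summands held fixed gives $\mathbb E[\nabla\varphi(\mathbf S_k)]=-\mathbb E[\varphi(\mathbf S_k)\boldsymbol\rho(\mathbf e_j)]$. Averaging over $j$, we get

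$$
\mathbb E[\nabla\varphi(\mathbf S_k)]
=-\mathbb E[\varphi(\mathbf S_k)\,\mathbf R]
=-\mathbb E\big[\varphi(\mathbf S_k)\,\mathbb E[\mathbf R\mid\mathbf S_k]\big].
$$

By (1), the score of $\mathbf S_k$ is $\mathbb E[\mathbf R\mid\mathbf S_k]$. Jensen's inequality gives

$$
J_k=\mathbb E\big\|\mathbb E[\mathbf R\mid\mathbf S_k]\big\|^2\le\mathbb E\|\mathbf R\|^2=\frac{J_1}{k}.
$$

For Gaussian noise $\boldsymbol\rho$ is affine. Then $\mathbf R=\boldsymbol\rho(\mathbf S_k/k)$ is already a function of $\mathbf S_k$, and equality holds. □

### 4.3 Proof of Theorem 6

Assumption 4, Equation (2) and Lemmas 2 and 7 give

$$
C=C_1^\star\,\frac{J_{\mathrm{eff}}(\ell)}{J_{\mathrm{eff}}(1)}
=W\sum_{k=1}^{\ell}\frac{J_k}{J_1}
\le W\sum_{k=1}^{\ell}\frac1k=WH_\ell,
$$

with equality for Gaussian noise. □

## 5 Conclusion

Each factor of $WH_\ell$ comes from an average. Averaging a telescoping prompt over the window gives $W$, and averaging the scores of the relay noises gives the terms of $H_\ell$. The proof needs no copying network, positional information or MLP.

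## A Counting Conventions

The value $C_1^\star=W$ depends on two conventions, in the source paper as well as here.

**The first readout.** The experiments of the source paper (its Section 6.1) use no start token and read $x_1$ at the last prompt position. This differs by one from the count in its Corollary 16. With that readout, $W+1$ windows meet the prompt, and the counting argument of Lemma 2 gives $C_1^\star\le W+1$.

Our model attains this value. Take the telescoping prompt of length $W+1$ and subtract $(W+1)\mathbf y_{W+1}$ from $\mathbf y_1$. This cancels the residual connection at the first readout and affects no other readout. Then scale the prompt into $B^3(0,r)$ by a positive constant, which changes no maximizer.

Under this convention, Section 4.3 gives Theorem 6 with $(W+1)H_\ell$ in place of $WH_\ell$. The leading factor is then the window size counted with the current position.

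**Two-token vocabularies.** If $|\mathcal V|=2$, exactly half of the sentences of length $W+1$ can be accessible. Reading "more than half" in Definition 1 removes this tie, and all proofs then apply unchanged.

## B The Moving Average at Any Depth

Our simplification does not come from restricting to one layer. The same model recovers the horizon statement in Theorem 10 of the source paper.

**Proposition 8.** *Without Assumptions 3 and 4, the maximal cramming horizon of an $\ell$-layer model is $W\ell$. It is attained in dimension three.*

*Proof.* Each layer looks back at most $W$ positions. For $i>W\ell$, the token $x_i$ is therefore a function of the earlier tokens, and the upper bound follows as in Lemma 2.

For the lower bound, stack $\ell$ copies of the layer of Lemma 2 and take $m=W\ell$. The stack is linear and acts identically on each coordinate. For $1\le i\le m$, the planar part of the output at position $m+i$ is thus $\sum_{j=i}^{m}c_{ij}\mathbf y_j$, for fixed scalars $c_{ij}$. The only path from position $i$ to position $m+i$ makes $\ell$ jumps of length $W$, so $c_{ii}=(W+1)^{-\ell}\ne0$.

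Given a target $(x_1,\dots,x_m)$, solve the triangular system $\sum_{j\ge i}c_{ij}\mathbf y_j=\mathbf u_{x_i}$. Scaling the solution into $B^3(0,r)$ by a positive constant gives a prompt that generates the target. □
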